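# A SHORT PROOF OF THE CONVERGENCE OF THE MODIFIED NEWTON METHOD UNDER A CENTER-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros's semilocal theorem for the modified Newton method in a Banach space. The hypotheses are a center-Lipschitz condition with constant $\ell_0$, a bound $\eta$ on the first step with $\ell_0\eta\le\frac12$, and the inclusion of an explicit ball in the domain. Adding two mean value estimates shows that a certain set of pairs of points is invariant. Existence, uniqueness and the error bounds then follow together, with no majorizing sequence, no fixed point theorem, and no separate treatment of $\ell_0\eta=\frac12$. When $\ell_0\eta<\frac12$ and the derivative is also Lipschitz, we prove directly that Newton's method, started at a sufficiently late iterate, converges quadratically to the same solution.

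**MSC 2000.** 65J15, 47H10, 49M15.

**Keywords.** Banach space, modified Newton method, center-Lipschitz condition, semilocal convergence, invariant set.

## 1. INTRODUCTION

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $F\colon D\to Y$ be Fréchet-differentiable. We consider the equation

$$F(x)=0, \tag{1}$$

together with Newton's method

$$w_{n+1}=w_n-F'(w_n)^{-1}F(w_n)\quad(n\ge0) \tag{2}$$

and the modified Newton method

$$y_{n+1}=y_n-F'(x_0)^{-1}F(y_n)\quad(n\ge0),\qquad y_0=x_0\in D. \tag{3}$$

The closed ball with center $x$ and radius $r$ is denoted by $\overline U(x,r)$. Suppose that, for some constants $\eta>0$ and $\ell_0>0$,

$$F'(x_0)^{-1}\in L(Y,X),\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{4}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|\quad\text{for all }x\in D, \tag{5}$$

$$h_0=\ell_0\eta\le\tfrac12 . \tag{6}$$

Put

$$q=1-\sqrt{1-2h_0},\qquad s=q/\ell_0,\qquad B=\overline U(x_0,s). \tag{7}$$

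The numbers $q$ and $s$ are written $q_0$ and $s_0^*$ in [3]. They satisfy

$$s=\eta+\tfrac12\ell_0s^2,\qquad 0<q=\ell_0s\le1 . \tag{8}$$

The main theorem of Argyros [3, Theorem 5 and the paragraph after Remark 6] states that if $B\subseteq D$, then method (3) converges to the only solution of (1) in $B$. It is the basis of [3, Proposition 8], where an iterate of (3) serves as the starting point for (2). Earlier analyses of method (3) include [1], [8] and [10].

There are two standard proofs. The first, given in [3], makes two integral estimates and invokes the contraction mapping principle. It requires $h_0<\frac12$, since the contraction constant is $q$. For $h_0=\frac12$, the reader of [3] is referred to Kantorovich and Akilov [8].

The second is Kantorovich's method of majorants [8, Chapter XVIII], which covers all of (6). It is written out in full by Korots and Zabreiko [9] and applied to the present setting by Dubin [6]. One shows that a scalar iteration is monotone and bounded, identifies its limit, and compares its steps with those of (3) by induction. Uniqueness takes a second comparison, and the geometric error bounds must then be extracted from the scalar sequence.

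Here we prove the whole theorem from two integral estimates, the number that the contraction proof spends on the strict case. The idea is to *add* them. Their sum shows that the iteration map preserves the set of pairs $(u,v)$ with

$$\|u-x_0\|+\|v-u\|\le s .$$

The distance within such a pair shrinks to zero under iteration, even when $q=1$. Each assertion of the theorem is this fact applied to a suitable pair.

The ingredients have precedents. The estimate along a segment is the usual one of the majorant method [9, Lemma 1], and that method also compares an arbitrary orbit with the orbit of $x_0$ in its uniqueness part. Ferreira and Svaiter [7] simplified the analysis of Newton's method by means of invariant sets, which they define through the majorant function. Inequality (12) below resembles the nonlinear contraction condition of Boyd and Wong [4], restricted to special pairs. Our contribution is the single invariant set of pairs and the resulting proof, which we have not found in the literature. We claim no novelty for the theorem or its error bounds.

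We also give a direct proof of the passage from (3) to (2). The local results of [3, Section 3] are not considered.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

We use the mean value inequality in the following form [5, (8.5.1)]. If $g\colon[a,b]\to X$ is differentiable and $\|g'(t)\|\le\psi(t)$ with $\psi$ continuous, then

$$\|g(b)-g(a)\|\le\int_a^b\psi(t)\,dt .$$

Continuity of $g'$ is not required.

**THEOREM 1.** *Assume (4)–(6) and $B\subseteq D$. Then the sequence (3) is well defined, stays in $B$, and converges to a point $x^*$, which is the only solution of (1) in $B$. For all $n\ge0$,*

$$\|y_{n+1}-y_n\|\le q^n\|y_1-y_0\|, \tag{9}$$

$$\|y_n-x^*\|\le\min\Big\{q^ns,\ \frac{2s}{n+2}\Big\}. \tag{10}$$

*In particular, $\|y_n-x^*\|\le q^n\eta/(1-q)$ when $h_0<\frac12$.*

*Proof.* Let $P(x)=x-F'(x_0)^{-1}F(x)$. The fixed points of $P$ are the solutions of (1), and (3) reads $y_{n+1}=P(y_n)$. By (4) and (5),

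$$\|P(x_0)-x_0\|\le\eta,\qquad \|P'(x)\|\le\ell_0\|x-x_0\| .$$

Call a pair $(u,v)$ *admissible* if $a=\|u-x_0\|$ and $e=\|v-u\|$ satisfy $a+e\le s$. Both points then lie in $B$. After traveling a length $t$ along the broken line from $x_0$ through $u$ to $v$, one is within distance $t$ of $x_0$, so $\|P'\|\le\ell_0t$ there. The mean value inequality on the two segments gives

$$\|P(u)-x_0\|\le\eta+\int_0^a\ell_0t\,dt,\qquad \|P(v)-P(u)\|\le\int_a^{a+e}\ell_0t\,dt. \tag{11}$$

The right-hand sides add up to at most $\eta+\frac12\ell_0s^2=s$. Hence $(P(u),P(v))$ is admissible. Also, since $a\le s-e$,

$$\|P(v)-P(u)\|\le\int_{s-e}^{s}\ell_0t\,dt=q\,e\Big(1-\frac{e}{2s}\Big). \tag{12}$$

For any $z\in B$ the pair $(x_0,z)$ is admissible. So all the pairs $(y_n,P^n(z))$ are defined and admissible, and in particular $y_n\in B$. Induction on (12) yields

$$\|P^n(z)-y_n\|\le\min\Big\{q^n\|z-x_0\|,\ \frac{2s}{n+2}\Big\}\qquad(z\in B,\ n\ge0). \tag{13}$$

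For the second bound, note that $q\le1$ and that $e\big(1-\frac e{2s}\big)$ increases on $[0,s]$, with value $\frac{2s(n+1)}{(n+2)^2}\le\frac{2s}{n+3}$ at $e=\frac{2s}{n+2}$.

We now make three choices of $z$ in (13).

* Taking $z=y_m$ gives $\|y_{n+m}-y_n\|\le 2s/(n+2)$. So $\{y_n\}$ converges to some $x^*\in B$, and $P(x^*)=x^*$ by continuity.
* Taking for $z$ any fixed point in $B$ gives $y_n\to z$. So $z=x^*$, and (10) holds.
* Taking $z=y_1$ gives (9).

The last assertion follows from $s=\eta/(1-q/2)$, which is a rearrangement of (8). $\square$

**REMARK 2.** The usual self-mapping property $P(B)\subseteq B$ is the case $u=v$ of the invariance just proved. The extra information for $u\ne v$ supplies the factor $1-e/(2s)$ in (12), which keeps the proof working at $q=1$. By (13), the orbit under $P$ of every point of $B$ converges to $x^*$. $\square$

We turn to the passage from (3) to (2). In [3] it is derived from two semilocal theorems for Newton's method: Kantorovich's theorem, and the refinement in [2] from which the constant $\overline L$ below comes. Neither is needed once $x^*$ has been located. The classical local error estimate for Newton's method, as used for example in [11], is enough, and we derive it in the proof. We also use the Banach lemma: if $\|I-A\|\le c<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-c)$.

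**PROPOSITION 3.** *Assume the hypotheses of Theorem 1 with $h_0<\frac12$, and suppose that, for some $\ell>0$,*

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\ell\|x-y\|\quad\text{for all }x,y\in D. \tag{14}$$

*For $0<\ell_2\le\ell$ and an integer $N\ge0$, put*

$$\alpha=\frac1{1-q},\qquad \eta_N=\alpha q^N\eta,\qquad L=\alpha\ell,\qquad L_0=\alpha\ell_2,$$

$$\overline L=\frac{L+4L_0+\sqrt{L^2+8L_0L}}8,\qquad \delta=\frac{2L}{L+\sqrt{L^2+8L_0L}}\in(0,1).$$

*Suppose that*

$$H_N=\overline L\,\eta_N\le\tfrac12 . \tag{15}$$

*Let $r_N=\eta_N/(1-\delta)$ if $L_0<L$, and $r_N=(1-\sqrt{1-2L\eta_N})/L$ if $L_0=L$ (in which case $\overline L=L$). Suppose finally that $B_N=\overline U(y_N,r_N)\subseteq D$ and*

$$\|F'(x_0)^{-1}[F'(x)-F'(y_N)]\|\le\ell_2\|x-y_N\|\quad\text{for all }x\in B_N. \tag{16}$$

*Then $F'(y_N)$ is invertible, and*

$$\|F'(y_N)^{-1}F(y_N)\|\le\eta_N, \tag{17}$$

$$\|F'(y_N)^{-1}[F'(x)-F'(y)]\|\le L\|x-y\|\quad(x,y\in D), \tag{18}$$

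$$\|F'(y_N)^{-1}[F'(x)-F'(y_N)]\|\le L_0\|x-y_N\|\quad(x\in B_N). \tag{19}$$

*The point $x^*$ of Theorem 1 lies in $B_N$ and is the only solution of (1) there. Method (2) with $w_0=y_N$ is well defined, stays in $B_N$, and satisfies*

$$\|w_n-x^*\|\le\delta^{2^n}\eta_N\quad(n\ge1). \tag{20}$$

*Proof.* Since $\ell_0\|y_N-x_0\|\le q<1$, condition (5) and the Banach lemma show that $F'(y_N)$ is invertible, with $\|F'(y_N)^{-1}F'(x_0)\|\le\alpha$. So (17), (18) and (19) follow from (9), (14) and (16), respectively. Theorem 1 also gives $\|y_N-x^*\|\le\eta_N$.

The definitions of $\overline L$ and $\delta$ give

$$2\overline L=\frac{L}{2\delta^2}=\frac{L_0}{1-\delta}.$$

Hence (15) says that

$$\beta:=\tfrac12L\eta_N\le\delta^2,\qquad L_0\eta_N\le1-\delta . \tag{21}$$

We also have

$$(1+\beta)\eta_N\le r_N,\qquad L_0r_N\le1 . \tag{22}$$

If $L_0<L$, this follows from (21) and $1+\delta^2\le1/(1-\delta)$. If $L_0=L$, it follows from $r_N=\eta_N+\frac12Lr_N^2\ge\eta_N$ and $Lr_N\le1$.

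Let $V=\overline U(x^*,\beta\eta_N)$. Every $x\in V$ satisfies $\|x-y_N\|\le(1+\beta)\eta_N$. Therefore $V\subseteq B_N$, and by (21),

$$L_0\|x-y_N\|\le(1+\delta)(1-\delta)=1-\delta^2\quad(x\in V).$$

By (19) and the Banach lemma, $F'(x)$ is invertible on $V$, with $\|F'(x)^{-1}F'(y_N)\|\le\delta^{-2}$.

Wherever the Newton map $G(x)=x-F'(x)^{-1}F(x)$ is defined,

$$G(x)-x^*=F'(x)^{-1}\big[F(x^*)-F(x)-F'(x)(x^*-x)\big].$$

So (18) and the mean value inequality give

$$\|G(x)-x^*\|\le\tfrac12L\,\|F'(x)^{-1}F'(y_N)\|\,\|x-x^*\|^2 .$$

For $x=y_N$ the right-hand side is at most $\beta\eta_N$, so $w_1\in V$. For $x\in V$ it is at most $\|x-x^*\|^2/\eta_N$, by (21). Since $\beta\le\delta^2<1$, it follows that $G(V)\subseteq V$ and that (20) holds.

Finally, let $z\in B_N$ solve (1). Both $z$ and $x^*$ are fixed by $Q(x)=x-F'(y_N)^{-1}F(x)$. By (19), we have $\|Q'\|\le L_0[(1-t)\eta_N+tr_N]$ at $x^*+t(z-x^*)$ for $0\le t\le1$. Using (21) and (22),

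$$\|z-x^*\|\le\tfrac12L_0(\eta_N+r_N)\|z-x^*\|\le\big(1-\tfrac\delta2\big)\|z-x^*\| .$$

Hence $z=x^*$. $\square$

**REMARK 4.** Proposition 3 covers the switching rule of [3, Proposition 8]. There $L_{2N}=2\delta$, the number $\ell_2$ is the best constant in (16), and

$$N=\Big[-\frac{\ln(2\overline L\alpha^2\eta)}{\ln q}\Big]+1,$$

where brackets denote the integer part and a negative value is to be replaced by $0$. This choice gives $H_N\le1/(2\alpha)$, so (15) holds. Since $\overline L\le L$, the index obtained for $L_0<L$ is at most the one obtained for $L_0=L$. (This comparison is printed in the reverse direction in [3].)

In [3], the limit of (2) is identified with $x^*$ under the extra inclusion $B_N\subseteq B$. We do not need it, and Example 5 shows that it can fail for every $N$.

Under (14) and the hypotheses of Theorem 1 with $h_0<\frac12$, the switch is always possible eventually. Take $\ell_2=\ell$. Then (15) holds for large $N$, with $r_N\le2\eta_N\to0$. Since $y_N\to x^*$ and $D$ is open, $B_N\subseteq D$ for large $N$, and (16) then follows from (14). $\square$

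**EXAMPLE 5.** Let $X=Y=D=\mathbf R$, $x_0=0$ and

$$F(x)=\eta-x+\tfrac12\ell_0x^2 .$$

Then (4) and (5) hold, and $P(x)=\eta+\frac12\ell_0x^2$. If $h_0>\frac12$ there is no solution, so (6) cannot be weakened. If $h_0\le\frac12$, then $x^*=s$, and the errors $e_n=s-y_n$ satisfy

$$e_{n+1}=q\,e_n\Big(1-\frac{e_n}{2s}\Big),$$

which is equality in (12).

For $h_0=\frac12$ we have $P'(s)=1$, so the contraction principle does not apply on $B$. In this case

$$\frac1{e_{n+1}}-\frac1{e_n}=\frac1{2s-e_n}\longrightarrow\frac1{2s},$$

so $ne_n\to2s$. The second bound in (10) is therefore asymptotically exact.

For $h_0<\frac12$ we have $r_N\ge\eta_N>q^Ns\ge s-y_N$ whenever $r_N$ is defined. Thus $B_N$ is never contained in $B$, although Proposition 3 applies for all large $N$.

## 3. CONCLUSION

Under (4)–(6) and $B\subseteq D$, the semilocal theorem for method (3) follows from adding the two estimates (11). Their sum yields an invariant set of pairs, and the resulting inequality (13) contains existence, uniqueness and the error bounds, including at $h_0=\frac12$. If moreover $h_0<\frac12$ and (14) holds, the passage to Newton's method needs only a local estimate around the solution already found.
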